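# Mollified derivatives along analytic arcs: the Lagrange theorem for continuous functions holds exactly up to dimension six

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange theorem and Taylor's formula for mollified derivatives, proved on segments by Crespi, La Torre and Rocca, are studied along real analytic arcs. The Lagrange theorem holds for all continuous functions on all subarcs of a given arc if and only if the affine hull of the arc has dimension at most six. For locally Hölder functions of exponent $1/7$ it holds in every dimension. Taylor's formula holds along all analytic arcs for locally Hölder functions of exponent greater than $1/3$, and this bound is sharp. Optimality conditions along feasible arcs follow.

**Keywords:** Mollifiers, Mean value theorem, Positive quadrature, Feasible arcs.

## 1 Introduction

In this paper we ask how far the calculus of mollified derivatives can be carried from segments to curves. These derivatives were introduced by Ermoliev, Norkin and Wets [7]. Crespi, La Torre and Rocca [5] extended them to the second order and proved a Lagrange theorem and a Taylor's formula for strongly semicontinuous functions. Both formulas concern a segment. Accordingly, the second-order necessary conditions of [5] for constrained problems involve cones of feasible directions, which can reduce to $\{0\}$ on a curved set. To treat such a set one would like to know whether an arc $\gamma$ satisfies

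$$f(\gamma(b))-f(\gamma(a))\le (b-a)\,\overline{\mathcal D}_\psi f(\gamma(\xi);\gamma'(\xi))\quad\text{for some }\xi. \tag{1}$$

For locally Lipschitz $f$, this follows from Lebourg's theorem [9] and Clarke's chain rule [2]. Beyond the Lipschitz case there are the mean value theorems of Zagrodny [14] and of Clarke and Ledyaev [3], which use subgradients at points near a segment or a convex set. There are also criteria for monotonicity along all solutions of a differential inclusion [4, 10], which impose an inequality throughout a region. Formula (1) instead uses one direction at each point of a single curve. We know of no earlier study of it for non-Lipschitz functions. A direct comparison of the arc with its tangent requires a Hölder exponent greater than $1/2$.

For continuous functions and analytic arcs, the answer depends on the dimension. Formula (1) is always true in $\mathbb R^6$. On a piece of the curve $(t,t^2,\dots,t^7)$, however, a Hölder function can gain value although its upper mollified derivative along the tangent is at most $-1$ at every point. The same happens on a piece of every analytic arc whose affine hull has dimension at least seven.

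The threshold comes from numerical integration. A category argument reduces (1) to writing chords of $\gamma$ as positive combinations of tangent vectors whose parameters lie in a prescribed perfect set. This is a positive quadrature problem. Nodes in a small part of the set can be made to integrate cubics exactly, and two distant nodes correct two further moments. A thin Cantor set admits no positive quadrature for the seventh.

Several tools are classical: the category method for monotonicity theorems [12], the duality between positive quadratures and nonnegative polynomials [8], positive quadrature on sufficiently dense nodes [6], and McShane's extension formula [11]. Our counterexample is built from a cone-monotone function in the sense of [1], and it is in the spirit of Whitney's example [13].

Section 2 recalls the definitions, and section 3 solves the quadrature problem. Section 4 proves the Lagrange theorem and gives the counterexample. Section 5 treats Taylor's formula, and section 6 deals with constrained optimization.

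## 2 Preliminaries

A *sequence of mollifiers* is a sequence of nonnegative functions $\psi_k$ on $\mathbb R^m$, of integral one, whose supports shrink to $\{0\}$. We take them of class $\mathcal C^1$, and of class $\mathcal C^2$ when second derivatives occur. All our statements hold for every such sequence. For locally integrable $f$ put $f_k=f*\psi_k$. If $f$ is continuous, then $f_k\to f$ locally uniformly.

**Definition 1 ([5, 7])** *The upper mollified derivatives of $f$ at $x$ in the direction $d$ are*

$$\overline{\mathcal D}_\psi f(x;d)=\sup_{x_k\to x}\limsup_{k\to\infty}\nabla f_k(x_k)^\top d,\qquad \overline{\mathcal D}^2_\psi f(x;d)=\sup_{x_k\to x}\limsup_{k\to\infty}d^\top Hf_k(x_k)d,$$

*where $H$ denotes the Hessian. The lower derivative is $\underline{\mathcal D}_\psi f=-\overline{\mathcal D}_\psi(-f)$.*

A lower semicontinuous function $f$ is *strongly lower semicontinuous* (s.l.s.c.) if every $x$ is a limit of continuity points $x_k$ with $f(x_k)\to f(x)$.

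**Theorem 1 ([5], Theorem 4)** *Let $f$ be s.l.s.c. and $t>0$. There are $\xi,\xi'\in[x,x+td]$ such that*

$$f(x+td)-f(x)\le t\,\overline{\mathcal D}_\psi f(\xi;d),\qquad f(x+td)-f(x)\le t\,\overline{\mathcal D}_\psi f(x;d)+\tfrac{t^2}{2}\,\overline{\mathcal D}^2_\psi f(\xi';d),$$

*provided the last sum is defined.*

**Lemma 1** *Let $f$ be continuous and $\kappa\in\mathbb R$.*

*i) If $\overline{\mathcal D}_\psi f(x;d)<\kappa$, there is an open ball $U$ centred at $x$ such that*

$$f(y+rd)-f(y)\le\kappa r\quad\text{whenever } r\ge0 \text{ and } y,\,y+rd\in U. \tag{2}$$

*Conversely, (2) implies $\overline{\mathcal D}_\psi f(x;d)\le\kappa$.*

*ii) If $\overline{\mathcal D}^2_\psi f(x;d)<\kappa$, there is such a ball with*

$$f(y+rd)+f(y-rd)-2f(y)\le\kappa r^2\quad\text{whenever } y\pm rd\in U. \tag{3}$$

**Proof:** In i) there is a ball on which $\nabla f_k^\top d\le\kappa$ for all large $k$. Otherwise a diagonal choice of points $x_k\to x$ would contradict the hypothesis. Integrate along $d$ and let $k\to\infty$. Conversely, on a smaller ball (2) passes to $f_k$ for large $k$. Part ii) follows in the same way, integrating twice. □

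**Definition 2** *An* arc *is a nonconstant map $\gamma:[a,b]\to\mathbb R^m$ which is real analytic on a neighborhood of $[a,b]$. Its* dimension *$\dim\gamma$ is that of the affine hull of its image. If $n=\dim\gamma$, a parameter $t$ is* ordinary *when $\gamma'(t),\dots,\gamma^{(n)}(t)$ are linearly independent. For a set $Z$ of parameters, $C(Z)$ is the closed convex cone generated by $\gamma'(Z)$.*

The Wronskian of linearly independent analytic functions is not identically zero. Hence all but finitely many parameters are ordinary.

For the class of functions in Theorem 1, formula (1) fails as soon as the arc is curved.

**Example 1** Let $\dim\gamma\ge2$ and let $t_0<b$ be ordinary. Choose a linear functional $\ell$ with $\ell(\gamma'(t_0))=0<\ell(\gamma''(t_0))$. Let $f=1$ on the half-space $\{\ell(x-\gamma(t_0))>0\}$ and $f=0$ elsewhere. This function is s.l.s.c. On a short interval $[t_0,t_0+r]$ we have $\overline{\mathcal D}_\psi f(\gamma;\gamma')=0$, while $f\circ\gamma$ increases by one.

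From now on $f$ is continuous.

## 3 Positive quadrature and chords

A *gap* of a compact set $Z\subset\mathbb R$ is a bounded component of its complement. We write $\pi_j$ for the coefficient of $x^j$ in a polynomial $\pi$. The bound $\delta/2$ in the next lemma will keep the intervals attached to different parts of a perfect set disjoint.

**Lemma 2** *Let $Z$ be compact, with $\min Z=-h$ and $\max Z=h>0$, and let its gaps have length at most $\delta>0$. There exist*

$$s\in(-h-\delta/2,\,-h),\qquad t\in(h,\,h+\delta/2),$$

*finitely many nodes $x_i\in Z$, weights $w_i>0$ and $\lambda>0$ such that*

$$\int_s^t\pi(x)\,dx=\sum_i w_i\,\pi(x_i)+\lambda\pi_4\quad\text{whenever }\deg\pi\le4. \tag{4}$$

**Proof:** By scaling, let $\delta=1$. Put $p=\operatorname{dist}(0,Z)\le1/2$. By reflection we may assume $p\in Z$.

A rule which is exact for cubics satisfies (4), with $\lambda$ equal to the integral of any monic quartic vanishing at its nodes. Denote by $\langle\pi\rangle$ the mean of $\pi$ on the interval of integration. On $[-L,L]$ we have $\langle x^2\rangle=v:=L^2/3$ and $\langle x^4\rangle=\frac95v^2$.

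*Case 1: $h\le2/3$.* Use the Gauss rule with nodes $\pm h$ on $[-\sqrt3h,\sqrt3h]$. We have $(\sqrt3-1)h<1/2$, and the quartic $(x^2-h^2)^2$ shows that $\lambda>0$.

*Case 2: $h>2/3$ and $h+p<6/5$.* Divide all lengths by $h$ and take the nodes $-1,z,1$, where $z=p/h\in[0,3/4)$. Put

$$e=\tfrac5{12}(1+z),\qquad S=1+e.$$

Then $2<S^2<3$ and $he=\frac5{12}(h+p)<\frac12$. The polynomial $\chi=(x^2-1)(x-z)$ has the primitive $W=\frac14(x^2-1)^2+z(x-x^3/3)$, which increases on $[1,\infty)$. We compute

$$W(S)-W(-S)=2zS(1-S^2/3)\ge0,$$

$$W(-S)-W(1)=\frac{(S+1)^2}{12}\big(3e^2-4z(1-e)\big)=\frac{(S+1)^2}{576}\,(105z^2-62z+25)>0.$$

Hence there is $T\in(1,S]$ with $\int_{-S}^T\chi=0$. The interpolatory rule on $[-S,T]$ with our three nodes is therefore exact for cubics. Put $L=(S+T)/2$ and $u=(S-T)/2\ge0$.

The weights at $z$ and $-1$ are positive, because

$$\langle1-x^2\rangle\ge1-S^2/3>0,\qquad \langle(x-1)(x-z)\rangle=L^2/3+(1+u)(z+u)>0.$$

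For the weight at $1$, put $T_0=z+e$. The interval $[-S,T_0]$ is concentric with $[-1,z]$ and is $11/6>\sqrt3$ times as long. Thus $G:=\int_{-S}^{T_0}(x+1)(x-z)\,dx>0$. By symmetry about the common centre,

$$W(T_0)-W(-S)=\Big(\frac{z-1}{2}-1\Big)G<0.$$

It follows that $T>T_0>z$. So $\int_{-S}^T(x+1)(x-z)\,dx>G>0$, and the weight at $1$ is positive.

Finally,

$$\langle(x+u)\chi\rangle=\frac{L^2}{3}\Big(\frac35L^2+3u^2+2uz-1\Big)>0,$$

since the Cauchy–Schwarz inequality gives $\frac35L^2+3u^2\ge\frac12(L+u)^2=S^2/2>1$. Hence $\lambda>0$.

*Case 3: $h\le3/2$ and $h+p\ge6/5$.* Integrate on $[-L,L]$ with $L=\frac{13}{10}h$. Then $L-h<1/2$ and $\frac59h^2<v<h^2$.

If $p=0$, put $q=0$. The symmetric interpolatory rule with nodes $-h,0,h$ is exact for cubics and has positive weights.

If $p>0$, let $(-q,p)$ be the gap containing $0$, so that $p\le q\le1-p<h$. Use the interpolatory rule with nodes $-h,-q,p,h$. Its weights are positive multiples of

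$$v(h-q+p)-hpq,\qquad p(h^2-v),\qquad q(h^2-v),\qquad v(h+q-p)-hpq.$$

These numbers are positive because $q\ge p$ and, as $p(1-p)\le1/4$,

$$\frac vh(h-q+p)>\frac59\Big(\frac65-p\Big)\Big(\frac15+p\Big)=\frac2{15}+\frac59\,p(1-p)>p(1-p)\ge pq.$$

In both situations $\lambda>0$, since

$$\langle(x^2-h^2)(x+q)(x-p)\rangle=v\big(\tfrac95v-h^2\big)+pq(h^2-v)>0.$$

*Case 4: $h>3/2$.* Choose a finite set $Z_0\subseteq Z$ containing $\pm h$, with gaps at most $1$. It has at least five points. Integrate on $[-L,L]$, with $L$ slightly larger than $\max\{h,2\}$, so that

$$L<h+\tfrac12,\qquad v>\tfrac54,\qquad v-v^2/h^2>\tfrac14.$$

Let $\mathcal P$ be the pointed polyhedral cone of polynomials of degree at most four with $\pi\ge0$ on $Z_0$ and $\pi_4\ge0$. A generator of an extreme ray satisfies four independent constraints with equality. It is thus a quartic with four distinct zeros in $Z_0$, or a cubic with three. No point of $Z_0$ lies where it is negative. Up to a positive factor it therefore has one of the forms

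$$(h\pm x)\big((x-u)^2-r^2\big),\qquad \big((x-u)^2-r^2\big)\big((x-u')^2-r'^2\big),\qquad 0<r,r'\le\tfrac12.$$

The mean of the first is

$$h(v+u^2-r^2)\mp2uv\ge h\big(v-\tfrac14-v^2/h^2\big)>0.$$

With $y=|uu'|+v-\frac14$, the mean of the second is

$$\tfrac45v^2+(u^2+v-r^2)(u'^2+v-r'^2)+4uu'v\ \ge\ \tfrac45v^2+y^2-4v\big(y-v+\tfrac14\big)\ \ge\ \tfrac45v^2-v>0.$$

Hence $\pi\mapsto\int_{-L}^L\pi-\eta\pi_4$ is nonnegative on $\mathcal P$ for some $\eta>0$. Farkas' lemma gives (4) with $\lambda\ge\eta$, after the nodes of weight zero are discarded. □

We now transfer Lemma 2 to an arc. The strict inequality $\lambda>0$ allows two distant nodes to enter with positive weights.

**Lemma 3** *Let $t_0\in(a,b)$ be ordinary. There are an open interval $J_0\ni t_0$ and $M\ge1$ with the following property. Let $Z\subset J_0$ be compact, with $\min Z=c-h$, $\max Z=c+h$ and gaps at most $\delta>0$. Let $A,B\in J_0$ satisfy $A\le c-M\delta$ and $B\ge c+M\delta$. Then there is an interval $[s,t]$ with*

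$$Z\subseteq[s,t]\subset(c-h-\delta/2,\ c+h+\delta/2)$$

*such that*

$$\operatorname{dist}\big(\gamma(t)-\gamma(s),\,C(Z\cup\{A,B\})\big)\le\begin{cases}0,&\dim\gamma\le6,\\ M\delta^5(B-A)^2,&\dim\gamma\ge7.\end{cases}$$

**Proof:** The case $h=0$ is trivial. Identify the affine hull of $\gamma$ with $\mathbb R^n$. If $n<6$, append the coordinates $(t-t_0)^{n+1},\dots,(t-t_0)^6$. Then $t_0$ remains ordinary, and the conclusion for the new arc projects to the conclusion for $\gamma$. So assume $n\ge6$.

For $c$ and $c+hx$ near $t_0$, define $U_j$ by

$$\gamma'(c+hx)=\sum_{j=0}^{n-1}h^j\,U_j(x)\,\frac{\gamma^{(j+1)}(c)}{j!}.$$

Taylor's theorem gives, uniformly,

$$U_j(x)=x^j\big(1+O(h|x|)\big). \tag{5}$$

Suppose first that $h$ and $\delta/h$ are small. Then $(Z-c)/h$ contains points $x_1,\dots,x_n$ close to the nodes of the $n$-point Gauss rule on $[-1,1]$. The system

$$\sum_iw_iU_j(x_i)=\int_{-1}^1U_j,\qquad 0\le j<n,$$

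is a small perturbation of a Vandermonde system with a positive solution. Its solution is therefore positive, and $\gamma(c+h)-\gamma(c-h)\in C(Z)$. Thus there is a constant $H_0$ such that the conclusion holds whenever $c$ is near $t_0$ and $H_0\delta\le h\le1/H_0$.

Now suppose the lemma is false. For each large $k$, take data for which it fails with $J_0=(t_0-1/k,t_0+1/k)$ and $M=k$. We omit the index $k$. By the previous paragraph, $0<h<H_0\delta$.

Along a subsequence, $(Z-c)/h$ converges in the Hausdorff metric to a set $Z^*$, and $\min\{\delta/h,2\}\to\delta^*>0$. The gaps of $Z^*$ are at most $\delta^*$. Lemma 2 provides a rule $(s^*,t^*,x_i^*,w_i^*,\lambda)$ for $Z^*$. It has at least two nodes, since it integrates $(x-x_1^*)^2$ exactly. Choose $x_i\in(Z-c)/h$ with $x_i\to x_i^*$, and put

$$R_j(s,t,w)=\int_s^tU_j-\sum_iw_iU_j(x_i).$$

Let $X_-=(A-c)/h$ and $X_+=(B-c)/h$. Then $X_\pm\to\pm\infty$ and $hX_\pm\to0$. By (5), $U_4(X_\pm)>0$ and

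$$Y_j^\pm:=U_j(X_\pm)/U_4(X_\pm)=X_\pm^{\,j-4}(1+o(1)).$$

Define

$$\mu_+=\frac{R_5-Y_5^-R_4}{Y_5^+-Y_5^-},\qquad \mu_-=\frac{Y_5^+R_4-R_5}{Y_5^+-Y_5^-},\qquad E_j=R_j-\mu_+Y_j^+-\mu_-Y_j^-.$$

Then $E_4=E_5=0$ identically, and $\mu_\pm$ are combinations of $R_4,R_5$ with bounded coefficients.

For $j\le3$ we have $Y_j^\pm\to0$. So near $(s^*,t^*,w^*)$ the map $(E_0,\dots,E_3)$ converges in $\mathcal C^1$ to

$$(s,t,w)\mapsto\Big(\int_s^tx^j\,dx-\sum_iw_i(x_i^*)^j\Big)_{0\le j\le3}.$$

This map vanishes at $(s^*,t^*,w^*)$. The columns of its Jacobian there are, up to sign, the vectors $(1,x,x^2,x^3)$ at $x=s^*,t^*,x_i^*$. At least four of these points are distinct, so the rank is four. By the inverse function theorem, for large $k$ the map $(E_0,\dots,E_3)$ has a zero $(s,t,w)$, and these zeros can be chosen to converge to $(s^*,t^*,w^*)$.

At these zeros $R_4\to\lambda>0$ and $R_5$ is bounded. Hence $\mu_\pm$ are bounded and eventually positive, and

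$$v=h\Big(\sum_iw_i\gamma'(c+hx_i)+\frac{\mu_-}{U_4(X_-)}\gamma'(A)+\frac{\mu_+}{U_4(X_+)}\gamma'(B)\Big)\in C(Z\cup\{A,B\}).$$

In the basis $\gamma^{(j+1)}(c)/j!$, the vector $\gamma(c+ht)-\gamma(c+hs)-v$ has coordinates $h^{j+1}E_j$. They vanish for $j\le5$. For $j\ge6$ they are $O(h^5(B-A)^{j-4})$, hence $O(\delta^5(B-A)^2)$. For large $k$ the interval $[c+hs,c+ht]$ therefore satisfies the conclusion, a contradiction. □

## 4 The Lagrange theorem along arcs

**Lemma 4** *Let $\kappa\in\mathbb R$ and $\Phi(t)=f(\gamma(t))-\kappa t$. Let $\Omega$ be an open interval of ordinary parameters on which $\overline{\mathcal D}_\psi f(\gamma;\gamma')<\kappa$, and let $P\ne\emptyset$ be relatively closed in $\Omega$. There is $t_0\in P$ such that, for every sufficiently short open interval $J\ni t_0$,*

$$\Phi(t)-\Phi(s)<\omega\Big(\operatorname{dist}\big(\gamma(t)-\gamma(s),\,C(P\cap J)\big)\Big)\quad\text{for } s<t \text{ in } J. \tag{6}$$

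*Here $\omega$ is nondecreasing and $\omega(0)=0$. If $f$ is locally Hölder of exponent $\alpha$, then $\omega(r)=O(r^\alpha)$.*

**Proof:** For $\nu\in\mathbb N$, let $F_\nu$ be the set of $t\in\Omega$ for which (2) holds with $d=\gamma'(t)$, with $\kappa-1/\nu$ in place of $\kappa$, and with $U$ the open ball of radius $1/\nu$ about $\gamma(t)$. These sets are relatively closed because $f$ is continuous. They cover $\Omega$ by Lemma 1. Baire's theorem gives $t_0\in P$ and $\nu$ such that $P\cap J\subseteq F_\nu$ for all short $J\ni t_0$.

Choose a linear functional $\ell$ with $\ell(\gamma'(t_0))=\kappa-1/(2\nu)$, and put $g=f-\ell$. Take $J$ so short that:

- $\kappa-1/\nu<\ell(\gamma')<\kappa$ on $J$;
- any two vectors of $\gamma'(J)$ have positive inner product;
- $\operatorname{diam}\gamma(J)<1/(3\nu)$.

Let $v=\sum_iw_i\gamma'(\tau_i)$, with $w_i\ge0$, $\tau_i\in P\cap J$ and $\|v\|<1/(3\nu)$. Each partial sum has norm at most $\|v\|$. So the corresponding polygonal path from $\gamma(s)$ stays within $2/(3\nu)$ of every $\gamma(\tau_i)$, and $g$ does not increase along it. Hence $g(\gamma(s)+v)\le g(\gamma(s))$. By continuity this holds for all $v\in C(P\cap J)$ with $\|v\|<1/(3\nu)$.

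Take for $v$ the projection of $\gamma(t)-\gamma(s)$ onto this cone. Then

$$\Phi(t)-\Phi(s)<g(\gamma(t))-g(\gamma(s))\le g(\gamma(t))-g(\gamma(s)+v).$$

This gives (6), with $\omega$ the modulus of continuity of $g$ on the closed unit ball about $\gamma(t_0)$. □

**Theorem 2 (Lagrange theorem along arcs)** *Let $f:\mathbb R^m\to\mathbb R$ be continuous and let $\gamma:[a,b]\to\mathbb R^m$ be an analytic arc. Assume that $\dim\gamma\le6$, or that $f$ is locally Hölder of exponent $1/7$. Then (1) holds for some $\xi\in(a,b)$.*

**Proof:** Choose $\kappa$ so that $\Phi(t)=f(\gamma(t))-\kappa t$ satisfies $\Phi(a)=\Phi(b)$. Suppose that $\overline{\mathcal D}_\psi f(\gamma;\gamma')<\kappa$ on $(a,b)$.

First apply Lemma 4 with $P=\Omega$, where $\Omega$ is any open interval of ordinary parameters. Since $\gamma(t)-\gamma(s)\in C([s,t])$, we find that every subinterval of $[a,b]$ contains an interval on which $\Phi$ is strictly decreasing. To reach a contradiction, it is now enough to show that $\Phi$ is nonincreasing on each open interval $\Omega$ of ordinary parameters.

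Let $P$ be the set of points of $\Omega$ having no neighborhood on which $\Phi$ is nonincreasing. It is relatively closed and nowhere dense. By continuity, $\Phi$ is nonincreasing on the closure of every interval contained in $\Omega\setminus P$. In particular, $P$ has no isolated points.

Suppose $P\ne\emptyset$. Take $t_0$ and $J$ from Lemma 4, with $J$ inside the interval $J_0$ of Lemma 3. Choose $A_0<B_0$ in $P\cap J$ with a point of $P$ between them. We claim that

$$\Phi(b')\le\Phi(a')\quad\text{for all } a'<b' \text{ in } (A_0,B_0)\setminus P. \tag{7}$$

By density, (7) makes $\Phi$ nonincreasing on $(A_0,B_0)$, contrary to the definition of $P$.

To prove (7), we may assume that $P$ meets $[a',b']$. Let $0<M\delta<\operatorname{dist}(\{a',b'\},P)$. Cut $P\cap[a',b']$ at its gaps longer than $\delta$. This gives compact sets $Z_1,\dots,Z_N$, and we let $c_i$ be the midpoint of the convex hull of $Z_i$. Summing over the gaps $G$ of $P\cap[a',b']$,

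$$(N-1)\delta\le\sum_G\min\{\delta,|G|\}\longrightarrow0\quad\text{as }\delta\downarrow0. \tag{8}$$

Let $A_i$ be the largest point of $P$ not exceeding $c_i-M\delta$, and $B_i$ the smallest point of $P$ not less than $c_i+M\delta$. Both lie in $[A_0,B_0]$. Lemma 3 gives intervals $[s_i,t_i]\supseteq Z_i$. They are disjoint and lie in $[a',b']$, and $\Phi$ is nonincreasing on each of the remaining pieces of $[a',b']$. By (6),

$$\Phi(b')-\Phi(a')\le\sum_{i=1}^N\omega\Big(\operatorname{dist}\big(\gamma(t_i)-\gamma(s_i),\,C(P\cap J)\big)\Big). \tag{9}$$

If $\dim\gamma\le6$, every term is zero and (7) follows.

In the Hölder case we estimate the sum. The length $B_i-A_i$ is at most $2M\delta$ plus the lengths of the gaps of $P\cap[A_0,B_0]$ containing $c_i\pm M\delta$. If a gap $(p,q)$ contains $c_i+M\delta$, then $p-M\delta<c_i\le p+\delta/2$, because $Z_i$ has a point within $\delta/2$ of $c_i$. The $c_i$ are more than $\delta$ apart, so this happens for at most $M+2$ indices. The same holds for $c_i-M\delta$. Hence

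$$\sum_i(B_i-A_i)\le2MN\delta+2(M+2)|J|,$$

which stays bounded as $\delta\downarrow0$. By Lemma 3 and Hölder's inequality, the right side of (9) is at most a constant times

$$\sum_i\delta^{5/7}(B_i-A_i)^{2/7}\le(N\delta)^{5/7}\Big(\sum_i(B_i-A_i)\Big)^{2/7}.$$

This tends to zero by (8), and (7) follows again. □

We turn to the counterexample. For $0<\rho\le1/4$, the *Cantor set of ratio $\rho$* in a compact interval $J$ is obtained by repeatedly keeping the two end subintervals of relative length $\rho$.

**Lemma 5** *There is an absolute constant $\rho\in(0,1/4]$ with the following property. Let $\dim\gamma\ge7$, let $a'<b$ be ordinary, and let $J=[a',b']$ be sufficiently short. If $P$ is the Cantor set of ratio $\rho$ in $J$, there is $\eta>0$ such that*

$$\operatorname{dist}\big(\gamma(t)-\gamma(s),\,C(P)\big)\ge\eta\,(t-s)^7\quad\text{for all } s<t \text{ in } J.$$

**Proof:** Put

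$$c_0=\min_{p_1,p_2\in[-1,1]}\int_{-1}^1(1-x^2)(x-p_1)^2(x-p_2)^2\,dx>0,$$

and fix $\rho\le1/4$ with $64\rho^2\le c_0/8$.

Write $[s,t]=[c-h,c+h]$. Let $i\ge0$ be the least integer with $(1-2\rho)\rho^i|J|\le2h$. Then $[s,t]$ meets at most one interval of generation $i$. So $P\cap[s,t]$ is covered by two intervals of length $\rho^{i+1}|J|\le4\rho h$. Hence there are $p_1,p_2\in[-1,1]$ such that every point of $(P-c)/h$ lying in $[-1,1]$ is within $4\rho$ of $p_1$ or $p_2$. Let

$$\pi(x)=(x^2-1)(x-p_1)^2(x-p_2)^2+c_0/4.$$

Then $\int_{-1}^1\pi\le-c_0/2$, while $\pi\ge c_0/8$ on all of $(P-c)/h$. Also $\pi(x)\ge\frac3{64}x^6$ for $|x|\ge2$. Thus $\pi(x)\ge c_1x^6$ on $(P-c)/h$, for an absolute constant $c_1>0$.

The vectors $\gamma'(c),\dots,\gamma^{(7)}(c)$ are uniformly independent for $c$ near $a'$. So there is a linear functional $\Lambda$, of uniformly bounded norm, with

$$\Lambda\big(\gamma^{(j+1)}(c)/j!\big)=\pi_j\,h^{6-j},\qquad 0\le j\le6.$$

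By Taylor's theorem, for $c+hx\in J$,

$$\big|\Lambda(\gamma'(c+hx))-h^6\pi(x)\big|\le K|hx|^7\le K|J|\,h^6x^6.$$

The constant $K$ is independent of $s$, $t$ and the short interval $J$. Take $K|J|\le\min\{c_1,c_0/8\}$. Then $\Lambda\ge0$ on $C(P)$, whereas $\Lambda(\gamma(t)-\gamma(s))\le-c_0h^7/4$. This proves the estimate. □

**Theorem 3** *Let $\gamma$ be an analytic arc with $\dim\gamma\ge7$, and let $a'<b$ be ordinary. There are $b'>a'$ and a locally Hölder function $f:\mathbb R^m\to\mathbb R$ such that, for every $t\in[a',b']$,*

$$\overline{\mathcal D}_\psi f(\gamma(t);\gamma'(t))\le-1\qquad\text{and}\qquad f(\gamma(t))-f(\gamma(a'))\ge t-a'.$$

*The function does not depend on the mollifiers, and its Hölder exponent is a positive absolute constant.*

**Proof:** Take $J=[a',b']$ and $P$ as in Lemma 5, with $J$ so short that some linear functional $\ell$ satisfies $1\le\ell(\gamma')\le2$ on $J$.

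Let $\varphi:J\to[0,1]$ be the Cantor function of $P$. It is Hölder of exponent $\beta=\log2/\log(1/\rho)$, and on each gap it equals a positive dyadic rational. Moreover $\varphi(t)\ge(t-a')/(2|J|)$, because $\varphi(a'+\rho^i|J|)=2^{-i}$. By Lemma 5 there is $L>0$ such that

$$\varphi(t)-\varphi(s)\le L\operatorname{dist}\big(\gamma(t)-\gamma(s),\,C(P)\big)^{\beta/7}\quad\text{for all } s,t\in J.$$

(For $t\le s$ the left side is nonpositive.) Define

$$g(x)=\min_{s\in J}\Big[\varphi(s)+L\operatorname{dist}\big(x-\gamma(s),\,C(P)\big)^{\beta/7}\Big].$$

This function is Hölder of exponent $\beta/7$ and satisfies $g\circ\gamma=\varphi$ on $J$. Since $C(P)$ is a convex cone, $g(x+v)\le g(x)$ for all $x$ and all $v\in C(P)$.

Next we flatten $g$ near its values on the gaps. Let $\theta_0$ be the distribution function of $\sum_{i\ge1}\sigma_i4^{-i}$, where the digits $\sigma_i$ are independent and uniform on $\{1,2\}$. It is Hölder of exponent $1/2$, vanishes on $(-\infty,1/3]$ and equals one on $[2/3,\infty)$. It is constant near each dyadic rational, since no such number has an expansion with these digits. Put

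$$\theta(y)=\sum_{i\ge0}2^{-i}\theta_0(2^iy).$$

Then $\theta$ is nondecreasing, Hölder of exponent $1/2$, and constant near each positive dyadic rational. Also $\theta(0)=0$, and the terms with $2^iy\ge1$ show that $\theta(y)\ge y$ on $(0,1]$. Set

$$f(x)=6|J|\,\theta(g(x))-\ell(x-\gamma(a')).$$

This function is locally Hölder of exponent $\beta/14$. We have $f(\gamma(a'))=0$ and $f(\gamma(t))\ge3(t-a')-2(t-a')$.

If $t\in P$, then $\theta\circ g$ is nonincreasing in the direction $\gamma'(t)$ on all of $\mathbb R^m$. If $t\in J\setminus P$, then $\theta\circ g$ is constant near $\gamma(t)$. In both cases (2) holds near $\gamma(t)$ with $d=\gamma'(t)$ and $\kappa=-1$. Lemma 1 completes the proof. □

**Remark 1** Theorems 2 and 3 show that (1) holds for all continuous functions on all subarcs of $\gamma$ if and only if $\dim\gamma\le6$. In particular, it holds along all polynomial arcs of degree at most six, in any space, and fails for degree seven. When $\dim\gamma\ge7$, the infimum of the Hölder exponents which guarantee (1) on all subarcs lies in $(0,1/7]$. We do not know its value.

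## 5 Taylor's formula along arcs

For smooth $f$, the second derivative of $f\circ\gamma$ is $\gamma'^\top Hf\,\gamma'+\nabla f^\top\gamma''$. We therefore put

$$Q(t)=\overline{\mathcal D}^2_\psi f(\gamma(t);\gamma'(t))+\overline{\mathcal D}_\psi f(\gamma(t);\gamma''(t)).$$

Any sum containing the term $+\infty$ is understood to be $+\infty$.

**Theorem 4 (Taylor's formula along arcs)** *Let $\gamma:[a,b]\to\mathbb R^m$ be an analytic arc, and assume one of the following:*

*i) $f$ is locally Hölder of exponent $\alpha>1/3$;*

*ii) $f$ is continuous, $\dim\gamma=2$, and $\gamma'(t),\gamma''(t)$ are independent for all $t\in[a,b]$.*

*Then there is $\xi\in[a,b]$ such that*

$$f(\gamma(b))-f(\gamma(a))\le(b-a)\,\overline{\mathcal D}_\psi f(\gamma(a);\gamma'(a))+\frac{(b-a)^2}{2}\,Q(\xi). \tag{10}$$

**Proof:** Put $p=\overline{\mathcal D}_\psi f(\gamma(a);\gamma'(a))$. We may assume that $p<+\infty$ and that $Q<+\infty$ on $[a,b]$. By (3), the function $r\mapsto f(\gamma(a)+r\gamma'(a))$ is concave near $0$ up to a quadratic term. Its right derivative at $0$ is thus finite, and (2) excludes $p=-\infty$.

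Choose $\kappa$ so that

$$\Phi(t)=f(\gamma(t))-p(t-a)-\tfrac\kappa2(t-a)^2$$

satisfies $\Phi(a)=\Phi(b)$, and suppose that $Q<\kappa$ on $[a,b]$. We shall prove that $\Phi$ is concave, is not affine, and has $\Phi'_+(a)\le0$. These properties contradict $\Phi(a)=\Phi(b)$. Let $V$ be the affine hull of $\gamma$.

*Step 1.* Fix $t\in(a,b)$ and put $y_r=\gamma(t)+r\gamma'(t)+\frac{r^2}2\gamma''(t)\in V$. Apply (3) in the direction $\gamma'(t)$ and (2) in the direction $\gamma''(t)$. For some $\eta>0$ and all small $r>0$ we obtain

$$f(y_r)+f(y_{-r})-2f(\gamma(t))\le(\kappa-\eta)r^2,\qquad y_{\pm r}=\gamma(t\pm r)+O(r^3). \tag{11}$$

Call $t$ *good* if $f|_V$ is Lipschitz near $\gamma(t)$. The good points form an open set. At each of them (11) gives $\Phi(t+r)+\Phi(t-r)-2\Phi(t)<0$ for small $r>0$. So $\Phi$ minus an affine function cannot have a local minimum at a good point. Consequently $\Phi$ is concave, and not affine, near every good point.

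*Step 2.* We show that every nonempty relatively closed set $P\subseteq(a,b)$ without isolated points contains a good point. Apply Baire's theorem as in Lemma 4, now to (3). We obtain $t_0\in P$, an open interval $J\ni t_0$ and a ball about $\gamma(t_0)$ on which (3) holds, with one constant, for all $d\in\gamma'(P\cap J)$.

The set $P\cap J$ has an accumulation point. By analyticity, these directions therefore contain a basis of the linear space parallel to $V$. In the corresponding coordinates, $f|_V$ minus a quadratic is concave in each variable separately near $\gamma(t_0)$. A bounded separately concave function on a cube is Lipschitz on smaller concentric cubes. Hence $t_0$ is good. In particular, taking $P=(a,b)$, we see that $\Phi$ is not affine.

*Step 3.* We show that $\Phi'_+(t)\le\Phi'_-(t)$ whenever $\Phi$ is concave on a one-sided neighborhood on each side of $t$. We also show that

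$$\Phi(a+r)-\Phi(a)\le o(r)\quad\text{as } r\downarrow0. \tag{12}$$

Under i), (11) gives $\Phi(t+r)+\Phi(t-r)-2\Phi(t)\le O(r^{3\alpha})=o(r)$, which proves the first assertion. For (12), apply (2) at $\gamma(a)$ in the directions $\gamma''(a)$ and $\gamma'(a)$. The remaining error is again $O(r^{3\alpha})$.

Under ii), we can write exactly

$$\gamma(t+r)=\gamma(t)+u(r)\gamma'(t)+v(r)\gamma''(t),\qquad u(r)\sim r,\quad v(r)\sim r^2/2.$$

Taking $t=a$, we get (12) from (2). For interior $t$ and small $r>0$, choose $r'\sim r$ with $v(-r')=v(r)$. Use (3) on the line through $\gamma(t-r')$ and $\gamma(t+r)$, and (2) in the direction $\gamma''(t)$. This gives

$$\frac{f(\gamma(t+r))-f(\gamma(t))}{u(r)}+\frac{f(\gamma(t-r'))-f(\gamma(t))}{|u(-r')|}\le O(r).$$

The first assertion follows as $r\downarrow0$.

*Step 4.* Let $P$ be the set of points of $(a,b)$ having no neighborhood on which $\Phi$ is concave. It is relatively closed. It has no isolated points by Step 3, and no good points by Step 1. By Step 2 it is empty. So $\Phi$ is concave, and (12) gives $\Phi'_+(a)\le0$. □

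**Theorem 5** *Let $\gamma$ be an analytic arc with $\dim\gamma\ge3$. There are a Hölder function of exponent $1/3$ and a subarc on which (10) fails for every $\xi$.*

**Proof:** At an ordinary $t_0\in(a,b)$, choose a linear functional $\ell$ with $\ell(\gamma'(t_0))=\ell(\gamma''(t_0))=0$ and $\ell(\gamma'''(t_0))=6$. Near $t_0$ we have $\ell(\gamma(t)-\gamma(t_0))=\sigma(t)^3$, where $\sigma$ is analytic and $\sigma'(t_0)=1$. On a thin slab $|\ell(x-\gamma(t_0))|\le\eta$ put

$$f(x)=\Big|\sigma^{-1}\Big(\sqrt[3]{\ell(x-\gamma(t_0))}\Big)-t_0\Big|,$$

and extend $f$ continuously by a constant on each side. Then $f$ is Hölder of exponent $1/3$, and $f(\gamma(t))=|t-t_0|$ near $t_0$.

For $t\ne t_0$ close to $t_0$, the function $f$ is smooth near $\gamma(t)$, so $Q(t)=0$. Also $Q(t_0)=0$, because $f$ is invariant under translations along $\gamma'(t_0)$ and $\gamma''(t_0)$. On a short interval $[t_0-r,t_0+r]$, formula (10) would read $0\le-2r$. □

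**Remark 2** The same computation applies to $\gamma(t)=(t,t^3)$ and $f(x)=|x_2|^{1/3}$. Thus the independence assumption in Theorem 4 ii) cannot be dropped.

## 6 Constrained optimization

Consider the problem

$$\min_{x\in K}f(x), \tag{13}$$

where $K\subseteq\mathbb R^m$ and $f$ is continuous. A *feasible arc at $x_0$* is an analytic arc $\gamma:[0,b]\to K$ with $\gamma(0)=x_0$.

**Theorem 6** *Let $x_0$ be a local solution of (13) and let $\gamma$ be a feasible arc at $x_0$.*

*i) If $\dim\gamma\le6$, or if $f$ is locally Hölder of exponent $1/7$, then*

$$\limsup_{t\downarrow0}\overline{\mathcal D}_\psi f(\gamma(t);\gamma'(t))\ge0.$$

*ii) If one of the hypotheses of Theorem 4 holds and $\overline{\mathcal D}_\psi f(x_0;\gamma'(0))\le0$, then*

$$\max\Big\{Q(0),\ \limsup_{t\downarrow0}Q(t)\Big\}\ge0.$$

**Proof:** For small $r>0$ we have $f(\gamma(r))\ge f(x_0)$. Apply Theorem 2, respectively Theorem 4, on $[0,r]$ and let $r\downarrow0$. □

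For $\gamma(t)=x_0+td$, the upper semicontinuity of the upper mollified derivatives in $x$ turns these conditions into those of [5, Theorem 8]. The next result is a version along arcs of the first-order test in [5, Theorem 9].

**Theorem 7** *Assume that $m\le6$, or that $f$ is locally Hölder of exponent $1/7$. Let $x_0\in K$. Suppose that every $x\in K\setminus\{x_0\}$ near $x_0$ is the endpoint $\gamma(b)$ of a feasible arc at $x_0$ such that*

$$\underline{\mathcal D}_\psi f(\gamma(t);\gamma'(t))>0\quad\text{for } 0<t<b.$$

*Then $x_0$ is a strict local solution of (13).*

**Proof:** Theorem 2, applied to $-f$, gives $f(x)>f(x_0)$. □

**Remark 3** For continuous functions, the number six in Theorems 6 i) and 7 cannot be increased. Apply Theorem 3 to $\gamma(t)=(t,t^2,\dots,t^7)$ with $a'=0$, and let $K=\gamma([0,b'])$. The origin is the strict minimizer of $f$ on $K$, although $\overline{\mathcal D}_\psi f(\gamma;\gamma')\le-1$ on the whole arc. The function $-f$ satisfies the derivative condition of Theorem 7, and the origin is its strict maximizer on $K$.
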